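# Resource Allocation with Ordered QoS Provisions: The Minimax Regret of Matching Bandits as an Optimal Transport Value

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network operator repeatedly assigns $N$ quality-of-service (QoS) provisions to $N$ regions and observes the revenue of each region. Standard combinatorial bandit methods learn every provision–region pair separately and need order $N$ periods before they become useful. Provisions are ordered, however: a better one does not earn less. We determine what this knowledge is worth, for every known partial order and, more generally, every known quasi-metric bounding the loss from substituting one provision for another. The minimax regret over $T$ periods equals $T$ times the value of an explicit regularized optimal transport problem, up to a factor $O(\sqrt{1+\ln\min\{N,T\}})$ and an additive term $O(N\sqrt T)$. For partial orders the additive term disappears once $N$ and $T$ exceed an absolute constant. The upper bound holds against adaptive competitors, and the lower bound holds for stationary Bernoulli revenues. The same transport problem characterizes, up to polylogarithmic factors and a similar additive term, the contextual model with one linear predictor per pair and contexts fixed in advance. For totally ordered provisions, $\tilde O(\varepsilon^{-3})$ periods suffice for average regret $\varepsilon$ per region, whatever the number of regions, and no smoothness is needed.**

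***Index Terms*—multi-armed bandit, bipartite matching, partial order, optimal transport, minimax regret, QoS provision.**

## I. Introduction

A satellite network operator (SNO) divides its resources into QoS provisions and gives one to each service region. Users compare the offer with those of other operators, so the revenue of a provision has to be learned. The work [1] formulates this task as a contextual combinatorial bandit, with a separate linear model for each provision–region pair. It states a logarithmic regret bound that depends on the smallest revenue gap and on the number of allocations.

Three issues remain. First, the formulation does not use the fact that motivates it, namely that users prefer better service. Without this fact, each region must try a constant fraction of the provisions, so a larger network learns more slowly.

Second, it is unclear how to use the fact. Revenue may jump at a competitor's service level, so it is not smooth. A provision has several attributes, such as bandwidth, power and delay, so the order is only partial. Each provision can be used only once, so the SNO cannot simply offer the best one everywhere.

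Third, competitors adapt, whereas the revenue model of [1] has fixed parameters.

In this paper, we ask how fast an allocation can be learned from the order of the provisions alone. We treat the fully loaded network, with as many provisions as regions. Let $c(x,z)$ be a known bound on the revenue lost when provision $x$ is replaced by $z$. For a partial order, $c(x,z)$ is $0$ if $z$ is at least as good as $x$, and $1$ otherwise. The answer is governed by

$$V(s)=\min_{Q\text{ doubly stochastic}}\ \sum_{x,z}\Big(c(x,z)\,Q(x,z)+\sqrt s\,Q(x,z)^{3/2}\Big).\tag{1}$$

The main results are as follows.

- **Competitive revenues.** For every quasi-metric $c$, the minimax regret lies between $TV(N/T)/33-N\sqrt T/8$ and $9\,TV(N\Lambda/T)$, where $\Lambda=3+\ln\min\{N,T\}$ (Theorem 1). One pair of dual potentials of a transport problem supplies the sampling rule, the learning rates and the hard instances. Up to the gap between these bounds, adaptive competitors cost no more than stationary noise.
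- **Contextual revenues.** With per-pair linear models and $d$-dimensional contexts fixed in advance, the minimax regret for $T\ge d$ is $TV(Nd/T)$, up to polylogarithmic factors and an additive $O(N\sqrt{dT})$ (Theorem 2). The proof rests on a structural result: every catalog of provisions can be partitioned into service tiers that nearly attain (1).
- **Explicit rates.** For a full grid of $m$ ordered attributes, the non-contextual regret per region is $\min\{T^{(m+1)/(m+2)},\sqrt{NT}\}$, up to logarithmic factors and constants depending on $m$. For the catalog of all combinations of on/off features, it stays linear until $T=N^{1-o(1)}$. These lower bounds need $N$ and $T$ to exceed an absolute constant.

Section II reviews related works, and Section III gives the model. Section IV develops the substitution scheme. Section V presents the algorithms and the two theorems, Section VI evaluates them for specific catalogs, and Section VII concludes. The longer proofs are in the appendices.

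*Notation:* $\mathcal B$ is the set of $N\times N$ doubly stochastic matrices. We write $\langle A,B\rangle$ for the entrywise inner product, $(a)_+=\max\{a,0\}$, and $\|\xi\|_A=\sqrt{\xi^{\mathrm T}A\xi}$. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. Related Works

### A. Matching Bandits

Gap-dependent bounds for combinatorial semi-bandits were obtained in [2], [3]. For perfect matchings, mirror descent gives the worst-case bound $O(N^{3/2}\sqrt T)$ [4]. Multiplicative updates on doubly stochastic matrices go back to [5]. Contextual versions are studied in [6], [7]. When every pair has its own parameters, the regret per region in these results grows polynomially with $N$.

Other works obtain savings from low rank [8] or from regularity of the reward function [9]. In [9], optimal transport is the task being learned, whereas here it measures the difficulty of learning. Competition through permutations appears in the ranking duel of [10], and bandit learning in Colonel Blotto games is studied in [11]. We are not aware of an earlier characterization of matching regret for general orders or quasi-metrics.

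### B. Monotone and Smoothed Bandits

The exponent $2/3$ is familiar from posted pricing [12], and $(m+1)/(m+2)$ from Lipschitz bandits [13]. Competing with a smoothed action is the approach of [14]. Our variance bound adapts the analysis of overlapping experts in [15], which is refined in [16]. We use the implicit exploration estimator analyzed in [17].

These works concern a single decision in each period. In a matching, smoothing must also respect the capacity of every provision, and the right amount of smoothing varies across the catalog. For a total order, consecutive blocks provide a natural discretization. A general order has no such blocks.

### C. Transport and Related Tools

Power regularization of optimal transport was studied in [18]. The radii in Lemma 1 resemble those used for facility location in [19]. The proof of Lemma 2 uses the container idea of describing a large set by a small sample [20]. Algorithm 2 adapts the layering of [21], [22] to a transportation polytope.

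## III. Model Description and Problem Formulation

### A. Model Description

There are $N\ge2$ regions, indexed by $j$, and a catalog $\mathcal P$ of $N$ provisions. An allocation is a bijection $\sigma$ from the regions to $\mathcal P$. The SNO knows a *substitution cost* $c:\mathcal P^2\to[0,1]$ satisfying

$$c(x,x)=0,\qquad c(x,z)\le c(x,y)+c(y,z).$$

Symmetry is not required. We call $\varphi:\mathcal P\to\mathbb R$ *regular* if

$$\varphi(x)\le\varphi(z)+c(x,z)\quad\text{for all }x,z.$$

Any two values of a regular function differ by at most $1$. Maxima and minima of regular functions are regular, and so are $-c(x,\cdot)$ and $c(\cdot,z)$. Let $\mathcal F_c$ be the set of regular functions with values in $[0,1]$.

For a partial order $\preceq$, set $c(x,z)=\mathbb I[x\not\preceq z]$. Then $\mathcal F_c$ consists of all nondecreasing functions into $[0,1]$. A metric gives Lipschitz revenues, and $c(x,z)=\mathbb I[x\ne z]$ imposes no restriction.

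In period $t$, region $j$ has a revenue function $f_{j,t}\in\mathcal F_c$. In the terms of [1], $f_{j,t}(z)$ is the region's maximal revenue, normalized to at most $1$, times the probability of obtaining it with provision $z$. The SNO chooses $\sigma_t$ and observes $Y_{j,t}\in[0,1]$ for every $j$. Given the past, the current revenue functions and $\sigma_t$, the mean of $Y_{j,t}$ is $f_{j,t}(\sigma_t(j))$. Revenues may be correlated across regions.

We consider two models.

*Competitive model.* The functions $f_{j,t}$ are arbitrary. They may be random and may depend on the past, but not on the SNO's current randomization.

*Contextual model.* Here $f_{j,t}(z)=\xi_{j,t}^{\mathrm T}\theta_{z,j}$, and these functions belong to $\mathcal F_c$. The parameters $\theta_{z,j}\in\mathbb R^d$ are unknown and satisfy $\|\theta_{z,j}\|\le\sqrt d$. The contexts satisfy $\|\xi_{j,t}\|\le1$, are fixed in advance, and are revealed at the start of period $t$. Given the past and $\sigma_t$, the law of the revenue vector depends only on $t$ and $\sigma_t$.

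The contextual model is the per-pair model of [1]. The provision and region coordinates of its context vector are constant for each pair and can be absorbed into an intercept.

### B. Problem Formulation

In the competitive model, the regret is

$$\mathrm{REG}(T)=\mathbb E\Big[\max_\sigma\sum_{t\le T}\sum_j\big(f_{j,t}(\sigma(j))-f_{j,t}(\sigma_t(j))\big)\Big].$$

In the contextual model, the maximum is taken separately in each period. Let $R_c(T)$ and $R_{c,d}(T)$ be the respective minimax regrets, with $T$ known.

In (1), $Q(x,\cdot)$ describes a random substitute for provision $x$. Double stochasticity ensures that all $N$ substitutions can be made simultaneously. The first term is the revenue that substitution may lose. The second term prices learning: a row spread evenly over $w$ provisions contributes $\sqrt{s/w}$.

The function $V$ is nondecreasing, and

$$V(as)\le\sqrt a\,V(s)\quad(a\ge1),\qquad V(s)\ge\sqrt{sN}.\tag{2}$$

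The second inequality follows from Jensen's inequality in each row.

## IV. Provision Substitution Scheme

The scheme assigns a radius $\delta_x$ to each provision. This radius will be both the accuracy to which the provision is learned and the size of a gain that can be hidden there.

*Lemma 1:* For every $s>0$, there are regular functions $g,p$ with the following properties. Put

$$h(x,z)=\big(g(x)-p(z)-c(x,z)\big)_+,\qquad Q=h^2/s,$$
$$\delta_x=g(x)-p(x),\qquad D=\sum_x\delta_x,$$

where $h^2$ is the entrywise square. Then:

1. $Q\in\mathcal B$;
2. $h(x,z)\le\min\{\delta_x,\delta_z\}$ and $h(x,x)=\delta_x$;
3. $\langle c,Q\rangle\le D$ and $V(s)\le D\le\frac32V(s)$;
4. $\sqrt{s/N}\le\delta_x\le2+\sqrt{s/N}$.

*Proof:* Let $Q$ minimize $\langle c,Q\rangle+\frac23\sqrt s\sum Q^{3/2}$ over $\mathcal B$. The objective is continuously differentiable and the constraints are affine. Hence there are multipliers $g,p$ with

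$$c(x,z)+\sqrt{sQ(x,z)}\ge g(x)-p(z),$$

with equality where $Q(x,z)>0$. Thus $Q=h^2/s$, and every row and column of $h^2$ sums to $s$.

Suppose that $g(x)>g(x')+c(x,x')$. The triangle inequality gives $g(x)-c(x,z)>g(x')-c(x',z)$ for every $z$. Row $x$ of $h^2$ then has a strictly larger sum than row $x'$, which is impossible.

Similarly, $p(z)>p(z')+c(z,z')$ gives $p(z)+c(x,z)>p(z')+c(x,z')$ for every $x$. Column $z'$ would then have a strictly larger sum than column $z$. So $g$ and $p$ are regular.

Regularity gives $g(x)-p(z)-c(x,z)\le\min\{\delta_x,\delta_z\}$. Each row of $h$ has a positive entry, so $\delta_x>0$, and property 2 follows. Next,

$$D=\sum_{x,z}Q(x,z)\big(g(x)-p(z)\big)=\langle c,Q\rangle+\sqrt s\sum_{x,z}Q(x,z)^{3/2}.$$

This is at least $V(s)$. It is at most $3/2$ times the minimized objective, which is at most $V(s)$. Finally, property 4 follows from $(\delta_x-2)_+\le h(x,z)\le\delta_x$ and $\sum_zh(x,z)^2=s$. ■

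The rows of $Q$ overlap. For the contextual model, we replace them by disjoint tiers.

*Lemma 2:* Let $\tau\ge1$ and $s=N/\tau$. There are maps $a,b:\mathcal P\to\mathcal P$ with $|a^{-1}(y)|=|b^{-1}(y)|=:n_y$ for every $y$, such that

$$\sum_xc(x,a(x))+\sum_zc(b(z),z)\le144\,V(s),\tag{3}$$

$$\sqrt s\sum_y\sqrt{n_y}\le C\ln^{3/2}(2N\tau)\,V(s).\tag{4}$$

*Proof:* See Appendix C. ■

The nonempty sets $b^{-1}(y)$ are the *tiers*. A region that would ideally receive $x$ is served from tier $a(x)$. The tier sizes meet this demand exactly.

## V. Provision Allocation Algorithms

### A. Allocation against Competing Operators

Let $\Lambda=3+\ln\min\{N,T\}$ and apply Lemma 1 with $s=N\Lambda/T$. Define

$$\eta_y=\frac{s}{N\delta_y},\qquad\gamma_z=\frac{\delta_z}{N}.$$

Property 2 gives $Q(y,z)\le\delta_y\delta_z/s$, and therefore

$$\eta_y\,Q(y,z)\le\gamma_z\quad\text{for all }y,z.\tag{5}$$

This inequality allows different parts of the catalog to be learned at different resolutions. The algorithm uses the divergence

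$$\Phi(u,v)=\sum_{j,y}\frac1{\eta_y}\Big(u(j,y)\ln\frac{u(j,y)}{v(j,y)}-u(j,y)+v(j,y)\Big).$$

**Algorithm 1: Allocation with randomized substitution**

Start with $u_1(j,y)=1/N$. In period $t$:

1. Form the matrix product $\pi_t=u_tQ\in\mathcal B$. Using a Birkhoff decomposition, draw $\sigma_t$ with $\mathbb P[\sigma_t(j)=z]=\pi_t(j,z)$.
2. For every $j$ and $y$, with $z=\sigma_t(j)$, set
$$\hat\ell_t(j,y)=\frac{Q(y,z)(1-Y_{j,t})}{\pi_t(j,z)+\gamma_z}.$$
3. Set $v_t(j,y)=u_t(j,y)e^{-\eta_y\hat\ell_t(j,y)}$ and $u_{t+1}=\arg\min_{u\in\mathcal B}\Phi(u,v_t)$.

Each period requires one convex program in $N^2$ variables, and allocations are never enumerated. The analysis assumes that the convex programs are solved exactly.

*Theorem 1:* For every substitution cost $c$ and every $T\ge1$,

$$\frac{T\,V(N/T)}{33}-\frac{N\sqrt T}{8}\ \le\ R_c(T)\ \le\ 9\,T\,V(N\Lambda/T)\ \le\ 9\sqrt\Lambda\;T\,V(N/T).$$

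Algorithm 1 attains the upper bound. The lower bound holds already for time-invariant revenue functions with independent Bernoulli observations.

*Proof:* See Appendices A and B. The last inequality follows from (2). ■

*Remark 1:* Some additive correction is necessary for general $c$. If $c\equiv0$, the regret is zero but $TV(N/T)=N\sqrt T$. Corollary 1 removes the correction for partial orders.

### B. Allocation with Contextual Information

Let $T\ge d$ and apply Lemma 2 with $\tau=T/d$. A *tier assignment* sends exactly $n_y$ regions to each tier $y$. It is executed by matching these regions uniformly at random to the provisions of the tier. Region $j$ in tier $y$ then has mean revenue

$$\bar f_t(j,y)=\xi_{j,t}^{\mathrm T}\bar\theta_{y,j},\qquad\bar\theta_{y,j}=\frac1{n_y}\sum_{z\in b^{-1}(y)}\theta_{z,j}.$$

Let $\mathcal U$ be the polytope of nonnegative region-by-tier matrices with row sums $1$ and column sums $n_y$. Its vertices are the tier assignments. To *play* $u\in\mathcal U$ means to draw a vertex with mean $u$ and execute it.

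The algorithm has $S=\lceil\log_2(2T)\rceil$ layers. Let $\Psi_l(j,y)$ be the set of earlier periods recorded in layer $l$ in which region $j$ was in tier $y$. In period $t$, define

$$A_l(j,y)=\frac Id+\sum_{r\in\Psi_l(j,y)}\xi_{j,r}\xi_{j,r}^{\mathrm T},\qquad w_l(j,y)=\min\big\{1,\ \beta\|\xi_{j,t}\|_{A_l(j,y)^{-1}}\big\},$$

where $\beta=1+\sqrt{2\ln(2NTS)}$. Let $\hat f_l(j,y)$ be the ridge prediction

$$\xi_{j,t}^{\mathrm T}A_l(j,y)^{-1}\sum_{r\in\Psi_l(j,y)}\xi_{j,r}Y_{j,r},$$

clipped to $[0,1]$.

**Algorithm 2: Layered allocation of service tiers**

In each period, set $\mathcal U_1=\mathcal U$. For $l=1,\dots,S$:

1. If $\max_{u\in\mathcal U_l}\langle u,w_l\rangle>N2^{-l}$, play a maximizer, record the period in layer $l$, and end the period.
2. Otherwise, set
$$\mathcal U_{l+1}=\Big\{u\in\mathcal U_l:\ \langle u,\hat f_l\rangle\ge\max_{v\in\mathcal U_l}\langle v,\hat f_l\rangle-2N2^{-l}\Big\}.$$

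If all layers are passed, play any $u\in\mathcal U_{S+1}$ without recording the period. Ties are broken by fixed rules.

*Theorem 2:* For every substitution cost $c$ and all $T\ge d\ge1$,

$$\frac{T\,V(Nd/T)}{66}-\frac{N\sqrt{dT}}{8}\ \le\ R_{c,d}(T)\ \le\ C\ln^3(2NT)\;T\,V(Nd/T).$$

Algorithm 2 attains the upper bound.

*Proof:* See Appendix D. ■

## VI. Performance Evaluation

We evaluate the bounds analytically. The following certificate gives lower bounds on $V$.

*Lemma 3:* Let $\varphi$ be regular, let $\varepsilon>0$, and let $X\subseteq\mathcal P$. Suppose that each $x\in X$ has at most $w$ provisions $z$ with $c(x,z)+\varphi(z)-\varphi(x)<\varepsilon$. Then

$$V(s)\ge\frac{|X|}3\min\{\varepsilon,\sqrt{s/w}\}.$$

*Proof:* Replacing $c(x,z)$ by the nonnegative cost $c(x,z)+\varphi(z)-\varphi(x)$ does not change $\langle c,Q\rangle$ on $\mathcal B$. Consider a row $x\in X$. If it puts at least half its mass on costs of at least $\varepsilon$, it contributes at least $\varepsilon/2$. Otherwise it puts at least half its mass on at most $w$ entries, and by Jensen's inequality it contributes at least $2^{-3/2}\sqrt{s/w}$. ■

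### A. Graded Attributes

Let $\mathcal P=\{1,\dots,n\}^m$ with the coordinatewise order, so that $N=n^m$. The case $m=1$ is a total order.

*Proposition 1:* For $\tau\ge1$, put $\rho=\min\{\tau^{-1/(m+2)},\sqrt{N/\tau}\}$. Then

$$\frac{N\rho}{12m}\le V(N/\tau)\le(m+1)N\rho.$$

*Proof:* Write $s=N/\tau$ and $\varepsilon=\tau^{-1/(m+2)}$. Note that $\sqrt{s/k^m}=\varepsilon\,(n\varepsilon/k)^{m/2}$ for every $k\in\{1,\dots,n\}$.

For the upper bound, shift each coordinate cyclically by an independent uniform element of $\{0,\dots,k-1\}$. This defines a doubly stochastic matrix, and a cost is paid only when a coordinate wraps around. Hence

$$V(s)\le N\big(m(k-1)/n+\sqrt{s/k^m}\big).$$

Take the better of $k=\lceil n\varepsilon\rceil$ and $k=1$.

For the lower bound, use $\varphi(x)=\sum_ix_i/(2mn)$. If $c(x,z)+\varphi(z)-\varphi(x)<k/(2mn)$, then $0\le z_i-x_i<k$ for every $i$. Lemma 3 gives

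$$V(s)\ge\frac N3\min\Big\{\frac{k}{2mn},\sqrt{s/k^m}\Big\}.$$

Take $k=\lfloor n\varepsilon\rfloor$ if $n\varepsilon\ge1$, and $k=1$ otherwise. ■

*Corollary 1:* There is an absolute constant $N_0$ such that, for every partial order with $N\ge N_0$,

$$R_c(T)\ge\frac{T\,V(N/T)}{66}\quad(T\ge N_0),\qquad R_{c,d}(T)\ge\frac{T\,V(Nd/T)}{132}\quad(T/d\ge N_0).$$

*Proof:* Extending the order to a total order can only decrease $c$, and hence $V$. Proposition 1 with $m=1$ therefore gives

$$V(N/\tau)\ge\frac{N}{12\sqrt\tau}\min\{\tau^{1/6},\sqrt N\}.$$

For large $N_0$, the additive terms in Theorems 1 and 2 are at most half of the leading terms. ■

### B. On/Off Features

Let $\mathcal P=\{0,1\}^m$, and let $|x|$ be the number of active features. Define $\varphi(x)$ as one quarter of $(|x|-m/2)/(2\sqrt m)$ clipped to $[-1,1]$. By Chebyshev's inequality, the set $X=\{x:\big||x|-m/2\big|\le\sqrt m\}$ has at least $3N/4$ elements.

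For $x\in X$, the inequality $c(x,z)+\varphi(z)-\varphi(x)<1/8$ forces $z\succeq x$ and $|z|-|x|<\sqrt m$. There are at most $(m+1)^{\sqrt m}$ such $z$. Lemma 3 yields

$$V(N/\tau)\ge N/32\quad\text{for }\tau\le N/(m+1)^{\sqrt m}=N^{1-o(1)}.$$

Thus the order gives almost no help here, even though its largest antichain has only $o(N)$ elements.

Table I collects the rates. Its first row follows from Lemma 3 with $\varphi=0$ and $\varepsilon=w=1$, and from the choice $Q=I$ in (1).

**TABLE I.** Minimax regret divided by $NT$, up to logarithmic factors and, in the third row, constants depending on $m$. Here $\tau=T$ in the competitive model, $\tau=T/d$ in the contextual model, and $N,\tau\ge N_0$.

| Catalog | Regret per region and period |
|---|---|
| No comparable provisions | $\min\{1,\sqrt{N/\tau}\}$ |
| Total order | $\min\{\tau^{-1/3},\sqrt{N/\tau}\}$ |
| Grid of $m$ attributes | $\min\{\tau^{-1/(m+2)},\sqrt{N/\tau}\}$ |
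| $m$ on/off features, $\tau\le N/(m+1)^{\sqrt m}$ | $1$ |

*Remark 2:* If there are $K>N$ totally ordered provisions, only the best $N$ are useful. The second row therefore holds for all $K\ge N$; for the lower bound, give the other provisions zero revenue. For a general cost with $K>N$, adding idle regions gives the upper bounds with $K$ in place of $N$. We do not claim that those bounds are tight.

### C. Several Learning Operators

*Corollary 2:* Suppose that any number of operators serve the same $N$ regions, each with $N$ totally ordered provisions. Suppose that an operator's mean revenue in a region is a $[0,1]$-valued function of the provisions placed there, nondecreasing in its own provision. If all operators independently run Algorithm 1, then each operator's best fixed deviation from the empirical distribution of play gains at most $18N(\Lambda/T)^{1/3}$ in expectation.

*Proof:* Each operator faces the competitive model, with $f_{j,t}$ determined by the other operators' current allocations. Its best deviation gain is its regret divided by $T$. Apply Theorem 1 and Proposition 1 with $m=1$. If $\Lambda>T$, the claim is trivial. ■

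In this sense, play approaches coarse correlated equilibrium at a per-region rate that is independent of the numbers of regions and operators. No operator observes the provisions of another.

## VII. Conclusion

We have characterized the value of knowing how provisions substitute for one another in a fully loaded matching bandit. One convex transport problem determines the minimax regret for competitive, stationary and linear contextual revenues, up to the stated logarithmic factors and additive terms. We have not determined whether the logarithmic factors are necessary. Sharp bounds for general orders with surplus provisions, and for prescribed unequal region values, also remain open.

## Appendix A: Proof of the Upper Bound in Theorem 1

If $\Lambda>T$, then (2) gives $TV(N\Lambda/T)\ge NT$, and there is nothing to prove. Assume $\Lambda\le T$. Then $s\le N$ and $\delta_x\le3$, so

$$N\max_{x,z}Q(x,z)\le\min\{N,9N/s\}\le e^\Lambda,\qquad\sum_y\frac{\Lambda}{\eta_y}=TD.\tag{6}$$

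Put $\ell_t(j,z)=1-f_{j,t}(z)$ and $\bar\ell_t(j,y)=\sum_zQ(y,z)\ell_t(j,z)$. Let $\mathbb E_t$ condition on the past and on the current revenue functions. All entries of $u_t$ and $\pi_t$ are positive.

Let $\sigma^*$ be the best allocation in hindsight, and set $u^*(j,y)=Q(\sigma^*(j),y)$. Then $u^*\in\mathcal B$. By (6), every column of $u^*$ has relative entropy at most $\Lambda$ with respect to the uniform distribution on regions. In particular, $\Phi(u^*,u_1)\le TD$.

*Step 1: Substitution loss.* Regularity gives $\ell_t(j,z)\le\ell_t(j,x)+c(x,y)+c(y,z)$. Average over $y\sim Q(x,\cdot)$ and $z\sim Q(y,\cdot)$ with $x=\sigma^*(j)$, and sum over $j$. Since $Q\in\mathcal B$,

$$\langle u^*,\bar\ell_t\rangle\le\sum_j\ell_t(j,\sigma^*(j))+2D.\tag{7}$$

*Step 2: Mirror descent.* We have the identity

$$\langle u_t-u^*,\hat\ell_t\rangle=\Phi(u^*,u_t)-\Phi(u^*,v_t)+\Phi(u_t,v_t).$$

The Pythagorean inequality for Bregman projections gives $\Phi(u^*,v_t)\ge\Phi(u^*,u_{t+1})$. Using $e^{-a}-1+a\le a^2/2$ for $a\ge0$, we obtain, on every sample path,

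$$\sum_t\langle u_t-u^*,\hat\ell_t\rangle\le TD+\frac12\sum_{t,j,y}\eta_yu_t(j,y)\hat\ell_t(j,y)^2.$$

For $z=\sigma_t(j)$, inequality (5) yields

$$\sum_y\eta_yu_t(j,y)\hat\ell_t(j,y)^2\le\frac{\gamma_z\,\pi_t(j,z)}{(\pi_t(j,z)+\gamma_z)^2}\le\frac{\gamma_z}{\pi_t(j,z)}.$$

The conditional mean of the right side is $\sum_z\gamma_z=D/N$. Hence

$$\mathbb E\sum_t\langle u_t-u^*,\hat\ell_t\rangle\le\tfrac32TD.\tag{8}$$

*Step 3: Bias at the algorithm's allocation.* We have

$$\mathbb E_t\langle u_t,\hat\ell_t\rangle=\sum_{j,z}\frac{\pi_t(j,z)^2\,\ell_t(j,z)}{\pi_t(j,z)+\gamma_z}\ge\langle\pi_t,\ell_t\rangle-D.\tag{9}$$

*Step 4: Error at the comparator.* Fix $j$ and $y$. With $z=\sigma_t(j)$, let

$$\alpha=\eta_yQ(y,z)(1-Y_{j,t})/\pi_t(j,z).$$

By (5), $\gamma_z\ge\alpha\pi_t(j,z)$. Therefore $\eta_y\hat\ell_t(j,y)\le\alpha/(1+\alpha)\le\ln(1+\alpha)$. Since $\mathbb E_t\alpha=\eta_y\bar\ell_t(j,y)$,

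$$\mathbb E_t\,e^{\eta_y\hat\ell_t(j,y)}\le1+\eta_y\bar\ell_t(j,y)\le e^{\eta_y\bar\ell_t(j,y)}.$$

Thus $M(j,y)=\eta_y\sum_t(\hat\ell_t-\bar\ell_t)(j,y)$ satisfies $\mathbb Ee^{M(j,y)}\le1$. The Gibbs variational inequality, applied to column $y$ of $u^*$, gives

$$\sum_ju^*(j,y)M(j,y)\le\Lambda+\ln\Big(\frac1N\sum_je^{M(j,y)}\Big).$$

By Jensen's inequality, the last term has nonpositive expectation. Dividing by $\eta_y$, summing over $y$ and using (6), we get

$$\mathbb E\sum_t\langle u^*,\hat\ell_t-\bar\ell_t\rangle\le TD.\tag{10}$$

The SNO's conditional expected loss in period $t$ is $\langle\pi_t,\ell_t\rangle$. Combining (7)–(10),

$$\mathrm{REG}(T)\le\big(2+\tfrac32+1+1\big)TD\le9\,TV(s).\qquad■$$

## Appendix B: Proof of the Lower Bound in Theorem 1

Apply Lemma 1 with $s=N/T$, so that $\delta_x\le3$. Define

$$f^0=\frac14+\frac{p-\min p}{8},\qquad f^x=f^0+\frac{h(x,\cdot)}8\quad(x\in\mathcal P).$$

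Since $p+h(x,\cdot)=\max\{p,\ g(x)-c(x,\cdot)\}$, all these functions are regular. Their values lie in $[1/4,3/4]$.

Independently for each region, draw a label $X_j$. It equals $0$ with probability $1/2$ and is otherwise uniform on $\mathcal P$. Region $j$ has independent Bernoulli revenues with mean function $f^{X_j}$ in all periods.

Every allocation collects the same baseline $\sum_zf^0(z)$. We therefore count only the gains above this baseline, multiplied by $8$.

*The best allocation.* Give each provision $x$ that occurs as a label to one region with that label, and complete the allocation arbitrarily. A given $x$ occurs with probability at least $1-e^{-1/2}$, and $h(x,x)=\delta_x$. The expected gain of the best allocation is thus at least

$$(1-e^{-1/2})\,TD.\tag{11}$$

*An arbitrary policy.* Let $n_j(z)$ count the periods in which region $j$ receives $z$. Let $\mathbb P_{j,x}$ be the joint law of the other labels and the history, conditional on $X_j=x$. Since $\mathbb P[X_j=0]=1/2$ and each provision is used once per period,

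$$\sum_j\mathbb E_{j,0}\,n_j(z)\le2\sum_j\mathbb E\,n_j(z)=2T.\tag{12}$$

For means $q,q'\in[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(q-q')^2$. The chain rule and (12) give, for every $x\in\mathcal P$,

$$\frac1N\sum_j\mathrm{KL}(\mathbb P_{j,0}\,\|\,\mathbb P_{j,x})\le\frac{2T}{12N}\sum_zh(x,z)^2=\frac16.$$

The variable $G_{j,x}=\sum_zn_j(z)h(x,z)$ lies in $[0,T\delta_x]$. By the Pinsker and Jensen inequalities and (12),

$$\frac1N\sum_j\mathbb E_{j,x}G_{j,x}\le\frac{2T}N\sum_zh(x,z)+\frac{T\delta_x}{\sqrt{12}}.$$

The Cauchy–Schwarz inequality gives $\sum_zh(x,z)\le\sqrt{Ns}=N/\sqrt T$. Hence the policy's expected gain is

$$\frac1{2N}\sum_{j,x}\mathbb E_{j,x}G_{j,x}\le N\sqrt T+\frac{TD}{2\sqrt{12}}.\tag{13}$$

Subtract (13) from (11) and divide by $8$. Since $(1-e^{-1/2}-1/(2\sqrt{12}))/8>1/33$ and $D\ge V(s)$, the regret averaged over the labels is at least

$$\frac{TV(N/T)}{33}-\frac{N\sqrt T}8.$$

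Some choice of labels attains at least this average. ■

## Appendix C: Proof of Lemma 2

Take $Q,\delta,D$ from Lemma 1 and put $\epsilon=\tau^{-1/2}$. Then $\epsilon\le\delta_y\le3$. Define

$$J=\big(2+\log_2(5\sqrt\tau)\big)^2,\qquad M=24N\tau,\qquad L=768\,J\ln(8M).$$

We choose a random set of tier centers, show that it controls all pairs of regular functions, and then apply assignment duality.

*Step 1: Choosing the centers.* Include each $y$ in a set $\mathcal R$ independently with probability $\min\{1,L\delta_y^2/s\}$.

A *description of length $k$* is a list of $k$ triples $(x_i,\psi_i,\varphi_i)$. Here $x_i\in\mathcal P$, and $\psi_i\in[-2,5]$ and $\varphi_i\in[0,2]$ are multiples of $\epsilon$. There are at most $M^k$ such lists. A description defines the set

$$\mathcal S=\Big\{y:\ \max_i\big(\psi_i-c(x_i,y)\big)-\min_i\big(\varphi_i+c(y,x_i)\big)>\delta_y\Big\}.$$

We claim that some outcome $\mathcal R$ has the following three properties.

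- (a) $\mathcal R$ is nonempty.
- (b) $\sum_{y\in\mathcal R}s/\delta_y\le2LD$.
- (c) For every $k\ge1$, $\mathcal R$ meets every set $\mathcal S$ that has a description of length $k$ and satisfies $\sum_{y\in\mathcal S}\delta_y^2/s\ge k/(768J)$.

Any fixed set $\mathcal S$ is missed with probability at most $\exp(-L\sum_{y\in\mathcal S}\delta_y^2/s)$. Since $\sum_y\delta_y^2/s\ge1$, property (a) fails with probability at most $e^{-L}$. Property (b) fails with probability at most $1/2$, by Markov's inequality. Property (c) fails with probability at most $\sum_{k\ge1}M^k(8M)^{-k}=1/7$. These probabilities sum to less than $1$. Fix an outcome with all three properties.

*Step 2: Control of regular pairs.* We show that, for regular $\psi$ and $\varphi$,

$$\psi(y)-\varphi(y)\le\delta_y\ \text{ for all }y\in\mathcal R\quad\Longrightarrow\quad\sum_y\big(\psi(y)-\varphi(y)\big)_+\le96D.\tag{14}$$

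Put $W=(\psi-\varphi)_+$ and $\omega=\sum_yW(y)$, and suppose that $\omega>96D$. Add a common constant to both functions so that $\min\varphi=0$. Then $\varphi\in[0,1]$. Property (a) gives $\psi\le5$, and $W\not\equiv0$ gives $\psi\ge-1$.

Define the nonnegative slacks

$$e_\psi(x,y)=c(x,y)+\psi(y)-\psi(x),\qquad e_\varphi(y,z)=c(y,z)+\varphi(z)-\varphi(y),$$

and put

$$B_y=\delta_y+\sum_xQ(x,y)e_\psi(x,y)+\sum_zQ(y,z)e_\varphi(y,z).$$

Double stochasticity gives $\sum_yB_y=D+2\langle c,Q\rangle\le3D$. Call $y$ *wide* if $W(y)>16B_y$. The other provisions contribute at most $48D$ to $\omega$, so the wide ones contribute more than $\omega/2$.

Group the wide provisions by the dyadic ranges of $W(y)$ and $\delta_y$. Both quantities lie in $[\epsilon,5]$, so there are at most $J$ groups. Some group

$$G=\{y\text{ wide}:\ \lambda\le W(y)<2\lambda,\ \ \mu\le\delta_y<2\mu\}$$

therefore has $|G|\ge\omega/(4J\lambda)$. The set $H=\{x:W(x)\ge\lambda/2\}$ satisfies

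$$|H|\le2\omega/\lambda\le8J|G|.$$

For $y\in G$, let

$$\mathcal X_y=\{x:e_\psi(x,y)\le W(y)/8\},\qquad\mathcal Z_y=\{z:e_\varphi(y,z)\le W(y)/8\}.$$

By Markov's inequality, these sets carry at least half the mass of $Q(\cdot,y)$ and $Q(y,\cdot)$, respectively. All entries in column $y$ and row $y$ are at most $\delta_y^2/s<4\mu^2/s$. Hence each of the two sets has at least $s/(8\mu^2)$ elements.

Both sets lie in $H$. Indeed, for $x\in\mathcal X_y$,

$$\psi(x)\ge\psi(y)+c(x,y)-W(y)/8,\qquad\varphi(x)\le\varphi(y)+c(x,y),$$

so $W(x)\ge7W(y)/8$. For $z\in\mathcal Z_y$,

$$\varphi(z)\le\varphi(y)-c(y,z)+W(y)/8,\qquad\psi(z)\ge\psi(y)-c(y,z),$$

so again $W(z)\ge7W(y)/8$.

Now include each element of $H$ in a set $A$ independently with probability $\min\{1,24\mu^2/s\}$. Call $y\in G$ *caught* if $A$ meets both $\mathcal X_y$ and $\mathcal Z_y$. Each $y$ fails to be caught with probability at most $2e^{-3}<0.1$.

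By Markov's inequality, more than half of $G$ is uncaught with probability at most $0.2$. Also, $|A|$ exceeds twice its mean with probability at most $1/2$. So some $A$ catches at least half of $G$ and satisfies

$$1\le|A|\le48|H|\mu^2/s\le384\,J|G|\mu^2/s.\tag{15}$$

Form a description from the elements of $A$, rounding $\psi$ down and $\varphi$ up to multiples of $\epsilon$. Let $\mathcal S$ be the set that it defines. By regularity, the difference in the definition of $\mathcal S$ is at most $\psi(y)-\varphi(y)$. Hence $\mathcal S$ misses $\mathcal R$.

At a caught $y$, that difference is at least $\frac34W(y)-2\epsilon>\delta_y$. So $\mathcal S$ contains every caught provision, and (15) gives

$$\sum_{y\in\mathcal S}\frac{\delta_y^2}s\ge\frac{|G|\mu^2}{2s}\ge\frac{|A|}{768J}.$$

This contradicts (c) and proves (14).

*Step 3: Constructing the tiers.* Consider the assignment problem on $\mathcal P\times\mathcal P$ with costs

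$$\kappa(x,z)=\min_{y\in\mathcal R}\{c(x,y)+\delta_y+c(y,z)\}.$$

By linear programming duality, its value is $\sum_x\psi_0(x)-\sum_z\varphi_0(z)$ for some functions with $\psi_0(x)-\varphi_0(z)\le\kappa(x,z)$. Set

$$\psi(y)=\max_x\{\psi_0(x)-c(x,y)\},\qquad\varphi(y)=\min_z\{\varphi_0(z)+c(y,z)\}.$$

These functions are regular. They satisfy $\psi\ge\psi_0$ and $\varphi\le\varphi_0$, and $\psi(y)-\varphi(y)\le\delta_y$ on $\mathcal R$. By (14), the assignment value is at most $96D$.

For each pair $(x,z)$ in an optimal assignment, choose a center $y$ attaining $\kappa(x,z)$ and set $a(x)=b(z)=y$. Then $|a^{-1}(y)|=|b^{-1}(y)|$ for every $y$, and

$$\sum_xc(x,a(x))+\sum_zc(b(z),z)+\sum_yn_y\delta_y\le96D.$$

This gives (3), because $D\le\frac32V(s)$. By the Cauchy–Schwarz inequality and (b),

$$\sqrt s\sum_y\sqrt{n_y}\le\Big(\sum_yn_y\delta_y\Big)^{1/2}\Big(\sum_{y\in\mathcal R}\frac s{\delta_y}\Big)^{1/2}\le\sqrt{192L}\;D.$$

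Since $L\le C\ln^3(2N\tau)$, inequality (4) follows. ■

## Appendix D: Proof of Theorem 2

*Lower bound.* Let $\tau=\lfloor T/d\rfloor$. Use $d$ blocks of $\tau$ periods, and give every region the $i$th standard basis vector as its context in block $i$. Draw the $i$th coordinates of the parameters from the construction of Appendix B with horizon $\tau$, independently for each $i$. Then $\|\theta_{z,j}\|\le\sqrt d$.

Earlier blocks supply only independent randomness, so the averaged bound of Appendix B applies to every block. Any remaining periods reuse the last context and have nonnegative regret. Therefore

$$R_{c,d}(T)\ge d\Big(\frac{\tau V(N/\tau)}{33}-\frac{N\sqrt\tau}8\Big).$$

The claim follows from $T/2\le d\tau\le T$ and the monotonicity of $V$.

*Upper bound.* Put $s=Nd/T$.

*Step 1: Loss from using tiers.* Let $\sigma_t^*$ be optimal in period $t$. Sending region $j$ to tier $a(\sigma_t^*(j))$ is a tier assignment. For $z\in b^{-1}(y)$, regularity gives $f_{j,t}(z)\ge f_{j,t}(x)-c(x,y)-c(y,z)$. Averaging within tiers and using (3),

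$$\max_{u\in\mathcal U}\langle u,\bar f_t\rangle\ge\sum_jf_{j,t}(\sigma^*_t(j))-144\,V(s).\tag{16}$$

It remains to bound the regret against the best element of $\mathcal U$ in each period.

*Step 2: Confidence intervals.* Realize the process with independent random seeds. Seed $\zeta_t$ draws the tier assignment in period $t$. If that period is recorded in layer $l$, seed $\zeta_{t,l}$ generates the matching within tiers and the revenues. Unrecorded periods use a further seed.

Whether a period is recorded in layer $l$, and what is played then, depend only on the contexts, the observations in lower layers, and the earlier tier assignments in layers up to $l$. By induction on $t$, all sets $\Psi_l(j,y)$ are thus determined by the seeds $\zeta_t$ and the seeds $\zeta_{t,l'}$ with $l'<l$.

Condition on these seeds. The observations $Y_{j,r}$ with $r\in\Psi_l(j,y)$ are then independent, lie in $[0,1]$, and have means $\bar f_r(j,y)$. Write $A=A_l(j,y)$ and $\xi=\xi_{j,t}$. The error of the unclipped prediction is

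$$\sum_{r\in\Psi_l(j,y)}\xi^{\mathrm T}A^{-1}\xi_{j,r}\big(Y_{j,r}-\bar f_r(j,y)\big)-\frac1d\,\xi^{\mathrm T}A^{-1}\bar\theta_{y,j}.$$

The last term is at most $\|\xi\|_{A^{-1}}$ in absolute value, because $A\succeq I/d$ and $\|\bar\theta_{y,j}\|\le\sqrt d$. The squared coefficients in the sum add up to at most $\|\xi\|_{A^{-1}}^2$.

Hoeffding's inequality and a union bound over at most $TSN^2$ quadruples $(t,l,j,y)$ now show that, with probability at least $1-1/(NT)$,

$$|\hat f_l(j,y)-\bar f_t(j,y)|\le w_l(j,y)\quad\text{for all }t,l,j,y.\tag{17}$$

The complementary event contributes at most $1$ to the regret.

*Step 3: Regret in one period.* Assume (17). When layer $l$ is passed, the value of every $u\in\mathcal U_l$ is estimated within $N2^{-l}$. By induction, an optimal element of $\mathcal U$ survives, and every element of $\mathcal U_{l+1}$ is within $4N2^{-l}$ of optimal.

If $u_t$ is played and recorded in layer $l$, its gap is therefore at most $8N2^{-l}<8\langle u_t,w_l\rangle$. For $l=1$, this follows from the trivial bound $N$. The unrecorded periods together cost at most $4N2^{-S}T\le2N$.

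*Step 4: Summing the widths.* Given the past, $\langle u_t,w_l\rangle$ is the expected sum of the widths of the region–tier pairs that are drawn. We use the elliptical potential lemma [23, Lemma 11]: if $A_0$ is positive definite and $A_i=A_{i-1}+\xi_i\xi_i^{\mathrm T}$, then

$$\sum_{i\le k}\min\{1,\|\xi_i\|^2_{A_{i-1}^{-1}}\}\le2\ln\frac{\det A_k}{\det A_0}.$$

In our setting, the right side is at most $2d\ln(1+T)$. The widths incurred by a triple $(l,j,y)$ thus sum to at most $\beta\sqrt{2d\ln(1+T)\,|\Psi_l(j,y)|}$, where $\Psi_l(j,y)$ now denotes the final set.

Since $\sum_{l,j}|\Psi_l(j,y)|\le n_yT$, the Cauchy–Schwarz inequality gives $\sum_{l,j}\sqrt{|\Psi_l(j,y)|}\le\sqrt{SNn_yT}$. Combining this with (16),

$$\mathrm{REG}(T)\le144\,TV(s)+2N+1+8\beta\sqrt{2S\ln(1+T)}\;\sqrt{dNT}\sum_y\sqrt{n_y}.$$

Finally, $\sqrt{dNT}=T\sqrt s$, and $TV(s)\ge N$ by (2). Applying (4) gives $\mathrm{REG}(T)\le C\ln^3(2NT)\,TV(s)$. ■
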